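# The price of convexification in rank aggregation: Ulam and Cayley medians from rank marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon and Jakubowicz aggregate rankings of $n$ objects by first summarizing them in a doubly stochastic matrix, which in their implementation is the mean of the permutation matrices. This paper measures what that summary loses, however it is used afterwards, and what is regained by keeping the joint distribution of the ranks of every $k$ objects. For the Ulam distance, the best approximation ratio attainable from the mean matrix is $\Theta(\sqrt n)$, with or without randomization. The ratio falls to at most $5$ for $k=2$, but then stalls. When $k\to\infty$ with $k=o(\sqrt{\log n/\log\log n})$, it tends to exactly $2$ for deterministic rules and is at least $3/2-o(1)$ for randomized ones. For the Cayley distance, the ratio is $1+1/k-O(\log n/n)$ for every $k\le n$. These bounds concern information and place no restriction on running time.

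## 1 Introduction

A consensus among rankings is usually defined as a median for some distance on the symmetric group, and such medians are often hard to compute. Clémençon and Jakubowicz [CJ10] proposed to work in the convex set of doubly stochastic matrices instead. They equip it with Kantorovich distances, take a median matrix, and round that matrix to a ranking. They show that the Hamming and Spearman distances fit this framework and that the Cayley distance does not for large $n$. The matrix they use in practice is the mean of the permutation matrices.

A distance outside the framework may still be well served by it. For the Kendall distance, the footrule median is a $2$-approximation [DKNS01], and other positional methods also have constant ratios [FKM+16]. We ask how far this extends when the rounding step is replaced by the best possible one. We also allow the matrix to be replaced by marginals of order $k$, as in the spectral analysis of ranked data [Dia89].

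Our main subject is the Ulam distance. With access to the whole profile, returning the best input ranking gives ratio $2$. This was first beaten in polynomial time in [CDK21], and the ratio $1.968$ is obtained in [CDN26]. Any ratio below $35/34$ is NP-hard to achieve [ACC+26]. We know of no earlier lower bounds for Ulam aggregation from marginals. We prove three results.

- From the mean matrix, the optimal ratio for the Ulam median is $\Theta(\sqrt n)$.
- Marginals of large constant order give ratio $2+\varepsilon$. No deterministic rule of order $o(\sqrt{\log n/\log\log n})$ achieves $2-\varepsilon$.
- For the Cayley distance, the optimal ratio at order $k$ is $1+1/k$, up to $O(\log n/n)$. Thus the Hamming median is asymptotically the best possible use of the mean matrix for that distance.

Section 2 sets up the problem and gives a basic example. Sections 3 and 4 treat the Ulam distance at first and higher order, and Section 5 treats the Cayley distance. The proofs are collected in the Appendix.

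## 2 Preliminary background

### 2.1 Distances, profiles and marginals

**Distances.** A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to object $i$. We also view it as a list of objects, and write $\operatorname{lcs}$ for the length of a longest common subsequence of two lists. The *Ulam distance* is
$$d(\sigma,\pi)=n-\operatorname{lcs}(\sigma,\pi).$$
The *Cayley distance*, used only in Section 5, is $n$ minus the number of cycles of $\sigma^{-1}\pi$.

**Profiles.** A profile is identified with its empirical distribution $P$, a probability measure on $\mathfrak S_n$ with rational weights. Put
$$L_P(\sigma)=\mathbb E_{\pi\sim P}\,d(\sigma,\pi),\qquad L_P^*=\min_\sigma L_P(\sigma).$$
Write $P\equiv_kP'$ if $(\pi(i))_{i\in S}$ has the same law under $P$ and $P'$ whenever $|S|\le k$. For $k=1$, this says that the two profiles have the same *mean matrix* $(P\{\pi(i)=j\})_{i,j}$.

**Definition 1.** (Rules of order $k$) *An aggregation rule has order $k$ if the law of its output is the same for any two profiles $P\equiv_kP'$. Its ratio is the least $r$ such that its output $\sigma$ satisfies $\mathbb E L_P(\sigma)\le rL_P^*$ for every $P$. For the Ulam distance, $\rho_k(n)$ and $\tilde\rho_k(n)$ denote the infimum of the ratios of deterministic and randomized rules of order $k$, respectively.*

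Both quantities are nonincreasing in $k$. They are nondecreasing in $n$, since extra objects can be appended to every ranking in a fixed order. Revealing the number of rankings would not affect our lower bounds, because finitely many profiles can be replicated to a common size.

### 2.2 Kantorovich medians as rules of order one

Let $c$ be a cost that forbids moving mass between rows, such as the Hamming or footrule cost of [CJ10]. The Kantorovich distance with exponent $p=1$ from a doubly stochastic matrix $(a_{i,j})$ to the matrix of $\pi$ is
$$\sum_{i,j}a_{i,j}\,c\big((i,j),(i,\pi(i))\big).$$
This is linear in the matrix of $\pi$, so the set of median matrices depends only on the mean matrix. Any Mallows or Luce rounding of such a median is therefore a rule of order one, provided ties are broken without further use of the profile. So are the Borda count and all the procedures tested in [CJ10, Section 6].

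### 2.3 A basic example

Let $n$ be even, and number objects and ranks from $0$ to $n-1$. Let $\tau_0$ be the identity, and let $\tau_1$ exchange $2a$ and $2a+1$ for every $a$. Then $d(\tau_0,\tau_1)=n/2$. The following example shows that a small random shift, which is cheap for the Ulam distance, can hide this difference from the mean matrix.

Let $N$ be the least even integer with $N\ge\sqrt n$. For $0\le s<N$ and $t\in\{0,1\}$, set
$$\pi_s(2a+t)=2a+\big((t+s)\bmod N\big)\pmod n .$$
For $s\le N-2$, this is the rotation by $s$, at distance at most $s$ from $\tau_0$. The map $\pi_{N-1}$ is a permutation that keeps the odd objects in order, so its distance from $\tau_0$ is at most $n/2$. The profile $P_0=(\pi_s)_{s<N}$ therefore satisfies
$$L_{P_0}(\tau_0)\le\frac{N-2}{2}+\frac n{2N}\le\sqrt n .$$
Objects $2a$ and $2a+1$ have the same rank distribution. Exchanging their names for every $a$ yields a profile $P_1$ with
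$$P_0\equiv_1P_1,\qquad L_{P_y}(\tau_y)\le\sqrt n\quad(y=0,1).\tag{1}$$

## 3 Ulam medians from the mean matrix

Up to a constant factor, this example is the worst possible.

**Theorem 1.** *For every $n\ge16$,*
$$\tfrac14\sqrt{n-1}-1\ \le\ \tilde\rho_1(n)\ \le\ \rho_1(n)\ \le\ 40\sqrt n .$$

The upper bound is attained in polynomial time by a robust Borda count, based on Huber's location estimator [Hub64]. Let $\psi$ truncate real numbers to $[-\sqrt n,\sqrt n]$. For each object $i$, let $\theta_i$ be the smallest solution of
$$\mathbb E_{\pi\sim P}\,\psi(\pi(i)-\theta)=0.\tag{2}$$
The rule sorts the objects by increasing $\theta_i$.

*Remark 1.* (On rounding) The lower bound applies to every rule in Section 2.2. Neither another row-preserving cost with $p=1$ nor a better rounding model can remove the factor $\sqrt n$.

## 4 From the mean matrix to higher-order marginals

Marginals of order $n$ determine the profile, so $\rho_n(n)=1$. One might expect the ratio to be close to $1$ already for large constant $k$. This is false.

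**Theorem 2.** *For the Ulam distance, the following hold.*

1. *$\rho_2(n)\le5$ for all $n$.*
2. *For every $\varepsilon>0$, there is $k$ such that $\rho_k(n)\le2+\varepsilon$ for all $n$.*
3. *For every $\varepsilon>0$, there is $\kappa$ such that, whenever $k\ge1$ and $n\ge\exp(\kappa k^2\log(k+1))$,*
$$\rho_k(n)\ge2-\varepsilon,\qquad\tilde\rho_k(n)\ge3/2-\varepsilon .$$

*In particular, $\rho_k(n)\to2$ if $k\to\infty$ and $k=o(\sqrt{\log n/\log\log n})$.*

### 4.1 Hiding a consensus

The first step toward the lower bound shows that marginals cannot distinguish near unanimity from the absence of any consensus.

**Proposition 1.** (Sharp and blurred profiles) *Let $0<\varepsilon<1$ and $k\ge1$. For some $n_0\le\exp(O_\varepsilon(k^2\log(k+1)))$, there are profiles $P^\sharp\equiv_kP^\flat$ on $n_0$ objects such that*
$$L_{P^\sharp}(\mathrm{id})\le\varepsilon n_0,\qquad L^*_{P^\flat}\ge(1-\varepsilon)n_0 .$$

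The construction places the example of Section 2.3 at every node of a tree, so that $k$ objects reveal information about only $k-1$ levels. Hiding disorder at an unknown scale is a familiar idea in monotonicity testing [EKK+00, NV21]. To obtain exact equality of marginals, we combine it with Špalek's dual polynomial for OR [Špa08], read as a pair of indistinguishable distributions as in [BIVW16].

A gap between optimal values does not yet prevent a rule from finding a good ranking. For that, we choose which parts of a larger profile to blur according to the rule's output. Take $M=q^2$ and disjoint lists $A_1,\dots,A_M,B_1,\dots,B_M$, called *blocks*, each of length $n_0$. Write $A=A_1\cdots A_M$ and $B=B_1\cdots B_M$. For $T\subseteq\{1,\dots,M\}$, let $B_T$ be the concatenation of the $B_j$, $j\in T$, in increasing order of $j$.

**Proposition 2.** (Balancing) *For every ranking $\sigma$ of these $2Mn_0$ objects, after possibly exchanging the names $A$ and $B$, there is $T$ such that*
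$$\operatorname{lcs}(\sigma,AB_T)+\operatorname{lcs}(\sigma,B_{T^c}A)\le(2M+6q)\,n_0 .$$

### 4.2 A matching upper bound

Given the marginals of $P$, the *optimistic rule* minimizes $L_{P'}(\sigma)$ jointly over rankings $\sigma$ and profiles $P'\equiv_kP$, and returns $\sigma$. For each $\sigma$ this is a linear program with rational data, so the minimum is attained. The analysis rests on the following inequality.

**Proposition 3.** (Transfer between profiles) *For every integer $K\ge2$, there is $k$, independent of $n$, such that for all $P\equiv_kP'$ and all rankings $\sigma,\tau$,*
$$L_P(\sigma)\le\Big(1+\frac{11}K\Big)\big(L_P(\tau)+L_{P'}(\sigma)\big).$$

The proof replaces the inversions between $\sigma$ and $\tau$ by a graph of bounded degree, on which the Ulam distance can be bounded from below by local computations.

*Remark 2.* (On the range of $k$) For fixed $\delta>0$, Saks and Seshadhri [SS17] estimate the length of a longest increasing subsequence within $\delta n$, with failure probability at most $\delta$, using $O_\delta((\log n)^{O(1)})$ queries. The output law of an algorithm making $k$ queries depends only on marginals of order $k$. Hence, for small fixed $\varepsilon$, Proposition 1 fails once $k$ exceeds a suitable power of $\log n_0$. The order reached there is thus optimal up to a polynomial.

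## 5 The Cayley distance

For the Cayley distance, the ratio does approach $1$ as the order grows, and its rate can be determined. Let $\mathcal H_n=\sum_{j\le n}1/j$.

**Theorem 3.** *Let $1\le k\le n$. For the Cayley distance, some deterministic rule of order $k$ has ratio at most $1+1/k$. Every rule of order $k$, even a randomized one, has ratio at least*
$$\Big(1+\frac1k\Big)\Big(1-\frac{\mathcal H_n}n\Big).$$

The rule is the median for the loss that counts only cycles of length at most $k$. For $k=1$, that loss is the Hamming distance. The lower bound uses the classical fact that low moments of the short cycle counts of a uniform permutation do not depend on its size [AT92].

## 6 Conclusion

The mean permutation matrix determines a Cayley median within an asymptotically optimal factor $2$, but an Ulam median only within $\Theta(\sqrt n)$. Higher-order marginals reduce the first factor to $1+1/k$. They reduce the second to $2+\varepsilon$, where deterministic rules remain throughout the range of Theorem 2.

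We have not determined the randomized Ulam ratio in that range: asymptotically it lies between $3/2$ and $2$. Nor do we claim efficient implementations of the rules of order $k\ge2$.

## Appendix - Technical Proofs

### Proof of Theorem 1

*Lower bound.* Let $n$ be even. By (1) and the triangle inequality, every $\sigma$ satisfies
$$L_{P_0}(\sigma)+L_{P_1}(\sigma)\ge n/2-2\sqrt n .$$
A rule of order one has the same output law on both profiles. Its expected loss on one of them is thus at least $n/4-\sqrt n$, while both optima are at most $\sqrt n$. For odd $n$, use monotonicity in $n$.

*Upper bound.* Put $b=\sqrt n\ge4$. Let $\sigma$ be the ranking obtained from (2), let $\tau$ be a median, and put $u=L_P(\tau)$. If $u>b/40$, then $L_P(\sigma)\le n<40bu$. Assume therefore that $u\le b/40$, so that $d(\tau,\pi)\le b/4$ with probability at least $9/10$.

For each $\pi$, fix a longest common subsequence $C$ of $\tau$ and $\pi$. An object $i\in C$ has the same predecessors within $C$ in both rankings, so $|\pi(i)-\tau(i)|\le d(\tau,\pi)$. As in [CDK21], we single out the objects that are rarely moved. Call $i$ *good* if $P\{i\notin C\}\le1/(10b)$. These probabilities sum to $u$, so at most $10bu$ objects are not good.

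For good $i$, the event $E_i=\{i\in C,\ d(\tau,\pi)\le b/4\}$ has probability at least $4/5$. If $\theta>\tau(i)+b/2$, then
$$\mathbb E\,\psi(\pi(i)-\theta)<-\tfrac45\cdot\tfrac b4+\tfrac b5=0 .$$
Together with the symmetric bound, this gives $|\theta_i-\tau(i)|\le b/2$.

Let $i,j$ be good with $\tau(i)<\tau(j)$, and consider
$$\psi(\pi(j)-\theta_i)-\psi(\pi(i)-\theta_i).$$
This difference is always at least $-2b$, and it is nonnegative when $i,j\in C$. On $E_i\cap E_j$, which has probability at least $7/10$, it is at least $1$, because $\pi(j)\ge\pi(i)+1$ and $|\pi(i)-\theta_i|\le3b/4\le b-1$. Hence
$$\mathbb E\,\psi(\pi(j)-\theta_i)\ge\frac7{10}-2b\cdot\frac2{10b}>0,$$
and so $\theta_j>\theta_i$. Thus $\sigma$ and $\tau$ order the good objects alike, and $L_P(\sigma)\le u+10bu\le40bu$. ∎

### Proof of Proposition 1

Fix integers $t,c\ge2$ and $m\ge tck^2$, to be specified at the end. Put $b=(2m)^4$ and $n_0=b^m$. Let $P_0,P_1,\tau_0,\tau_1$ be as in Section 2.3, on $b$ objects.

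*A family of profiles.* The objects are the words $x\in\{0,\dots,b-1\}^m$, viewed as the leaves of a $b$-ary tree. Fix $y\in\{0,1\}^m$. For $1\le r\le m$ and each word $v$ of length $r-1$, draw $\gamma_v\sim P_{y_r}$ independently. Give $x$ the rank whose base-$b$ digits, most significant first, are
$$\gamma_\varnothing(x_1),\ \gamma_{x_1}(x_2),\ \dots,\ \gamma_{x_1\cdots x_{m-1}}(x_m).$$
Let $Q_y$ be the law of this ranking. Let $\tau^y$ be the ranking obtained by taking $\gamma_v=\tau_{y_r}$ throughout, so that $\tau^0=\mathrm{id}$. Three facts hold.

(a) $L_{Q_y}(\tau^y)\le n_0m/\sqrt b=n_0/(4m)$. At each node, delete the subtrees of the children outside a longest common subsequence of $\gamma_v$ and $\tau_{y_r}$. By (1), each level deletes an expected fraction at most $1/\sqrt b$ of the leaves. The remaining leaves are ordered as in $\tau^y$.

(b) If $y$ and $y'$ differ in $s$ coordinates, then $\operatorname{lcs}(\tau^y,\tau^{y'})\le2^{-s}n_0$. Indeed, at each node of these $s$ levels, a common subsequence uses at most half of the children.

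(c) For any fixed set of at most $k$ leaves, the joint law of their ranks under $Q_y$ depends on at most $k-1$ coordinates of $y$. The subtree spanned by the root and these leaves has at most $k-1$ branching nodes. At each of its other internal nodes, only one value of $\gamma_v$ is read, and its law is the same under $P_0$ and $P_1$.

*Two distributions for $y$.* Let $W=\{0,1\}\cup\{cj^2:1\le j\le k\}$, and for $w\in W$ put
$$\lambda_w=\prod_{w'\in W\setminus\{w\}}(w-w')^{-1}.$$
By Lagrange interpolation, $\sum_w\lambda_wp(w)=0$ for every polynomial $p$ of degree at most $k$. The numbers $\lambda_0$ and $\lambda_1$ have opposite signs, $|\lambda_1|\ge|\lambda_0|$, and
$$\frac{|\lambda_{cj^2}|}{|\lambda_0|}=\frac2{cj^2-1}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{(c-1)j^2}.$$
Normalizing the positive and negative parts of $\lambda$ therefore gives rational distributions $\alpha,\beta$ on $W$ with equal moments up to order $k$ and
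$$\alpha(0),\ \beta(1)\ge1-\frac4{c-1}.$$

Define $P^\sharp$ by drawing $w\sim\alpha$, then $y$ uniformly among the strings with $tw$ ones, then $\pi\sim Q_y$. Define $P^\flat$ likewise from $\beta$. Given $w$, the probability of any pattern on at most $k$ coordinates of $y$ is a polynomial in $w$ of degree at most $k$. By (c), $P^\sharp\equiv_kP^\flat$.

*The losses.* Choose $t$ and $c$, and then $m=O_\varepsilon(k^2)$, so that
$$4^{-t}+\frac8{c-1}+\frac{t^2}m+\frac1{2m}\le\varepsilon^2 .$$
Fact (a) and the bound on $\alpha(0)$ give $L_{P^\sharp}(\mathrm{id})\le\varepsilon n_0$.

Draw $\pi,\pi'$ independently from $P^\flat$. Except with probability at most $8/(c-1)+t^2/m$, their strings $y,y'$ have disjoint supports of size $t$. Facts (a) and (b), with the triangle inequality, give
$$\mathbb E\operatorname{lcs}(\pi,\pi')\le\varepsilon^2n_0 .$$
Now fix $\sigma$. Choose for each $\pi$ a longest common subsequence with $\sigma$, and let $p_i$ be the probability that it contains $i$. The intersection of the subsequences chosen for $\pi$ and $\pi'$ is common to $\pi$ and $\pi'$. Hence $\sum_ip_i^2\le\varepsilon^2n_0$. By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{lcs}(\sigma,\pi)=\sum_ip_i\le\varepsilon n_0$. ∎

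### Proof of Proposition 2

Cut $\sigma$ into $q$ consecutive segments of length $2qn_0$. For a block $X$, let $s(X)$ be the index of a segment containing the largest fraction $w(X)$ of its objects, and put
$$e(X)=\max(2w(X)-1,0)\le w(X).$$
Segment $s(X)$ contains a fraction at most $(1+e(X))/2$ of $X$. Every other segment contains a fraction at most $(1-e(X))/2$. For $0\le z\le q$, let
$$u(z)=\sum_{j:\,s(A_j)\le z}e(A_j),\qquad v(z)=\sum_{j:\,s(B_j)\le z}e(B_j).$$
Both functions start at $0$ and have increments in $[0,2q]$. Exchange names if necessary so that $u(q)\le v(q)=:E$.

Let $\lambda=\max_z(v(z)-u(z))\in[0,E]$, attained at $z^*$. For all $z$,
$$v(z)-u(z)\le\lambda,\qquad u(z)-v(z)\le E-\lambda.\tag{3}$$
For the second inequality, note that one of $u(z)-u(z^*)$ and $v(z^*)-v(z)$ is nonpositive and the other is at most $E$. Let $t$ be the least index with $v(t)\ge\lambda$, so that $v(t)\le\lambda+2q$. Take $T=\{j:s(B_j)\le t\}$.

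Consider a common subsequence of $\sigma$ and $AB_T$, and one of $\sigma$ and $B_{T^c}A$. Each lists its blocks one after another, so in each, fewer than $q$ blocks extend over several segments. Delete those blocks from the respective subsequences, losing at most $2qn_0$ objects in total.

There is $z\in\{1,\dots,q\}$ such that the first subsequence takes its $A$-objects from segments $\le z$ and its $B$-objects from segments $\ge z$. Likewise, for some $z'\in\{1,\dots,q\}$, the second takes its $B$-objects from segments $\le z'$ and its $A$-objects from segments $\ge z'$. In units of $n_0$, a block with parameters $s,e$ contributes to the two subsequences together at most

- $1+e\,(\mathbb I\{s\le z\}-\mathbb I\{s<z'\})$, if it is some $A_j$;
- $1-e\,\mathbb I\{s<z\}$, if it is $B_j$ with $j\in T$;
- $1-e\,\mathbb I\{s>z'\}$, if it is $B_j$ with $j\notin T$.

The total original length, divided by $n_0$, is therefore at most
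$$2M+2q+\big[u(z)-v(\min(t,z-1))\big]+\big[v(\max(t,z'))-u(z'-1)-E\big].$$
By (3), the bound on increments and the choice of $t$, the first bracket is at most $E-\lambda+2q$ and the second is at most $\lambda+2q-E$. The sum is at most $2M+6q$. ∎

### Two lemmas on matchings

Write $\nu$ for the size of a maximum matching. For a ranking $\pi$ and a set $S$ of objects, let $G_\pi(S)$ be the bipartite graph on two copies of $S$ that joins left $i$ to right $j$ when $i<j$ and $\pi(i)>\pi(j)$. Let $\delta_\pi(S)$ be the least number of deletions from $S$ after which $\pi$ is increasing. Dilworth's theorem, in Fulkerson's matching form [Ful56], gives
$$\delta_\pi(S)=\nu(G_\pi(S)).\tag{4}$$

The first lemma constructs a *matching cover* in the sense of [GKK12]. Its last step is the hitting-set argument used in [ABKL23].

**Lemma 1.** *For every $K$ and $\eta>0$, there is $\Delta$ with the following property. If $Y$ can be partitioned into at most $K$ sets on which $\tau$ is increasing, then $G=G_\tau(Y)$ has a spanning subgraph $H$ of maximum degree at most $\Delta$ such that, for every vertex set $X$,*
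$$\nu(G[X])\le\nu(H[X])+\eta|Y| .$$

*Proof.* Call a bipartite graph *nested* if its left neighbourhoods are totally ordered by inclusion. We first cover $G$ by nested graphs.

Consider the edges from the left copy of one part to the right copy of another. Number the latter increasingly as $1,\dots,m$. The neighbourhood of a left vertex $i$ is an interval $(l(i),r(i)]$, where $l$ and $r$ are nondecreasing. Discard the vertices with empty neighbourhoods and put $t_0=0$. At step $g\ge1$, let $t_g$ be the value of $r$ at the first ungrouped vertex, and let group $g$ consist of the ungrouped vertices with $l<t_g$. After the last group, set the next value of $t$ to $m$. In group $g$,
$$t_{g-1}\le l<t_g\le r\le t_{g+1}.$$
Its edges to $(t_{g-1},t_g]$ form a nested graph, and so do its edges to $(t_g,t_{g+1}]$. Graphs of the same kind are vertex-disjoint. Summing over ordered pairs of parts, the edges of $G$ are covered by nested subgraphs $\Gamma$ whose numbers of vertices satisfy $\sum_\Gamma m_\Gamma\le4K^2|Y|$.

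Put $\gamma=\eta/(8K^2)$. On any number $m$ of vertices, there is a graph of degree $O_\gamma(1)$ with an edge between any two disjoint sets of size at least $\gamma m$. A bounded power of a bounded-degree expander will do [HLW06]. Intersect each $\Gamma$ with such a graph on its vertex set, and let $H$ be the union of these intersections. Each vertex lies in at most $2K^2$ of the graphs $\Gamma$, so the degree of $H$ is bounded in terms of $K$ and $\eta$.

Suppose the endpoints of a matching of $G$ span no edge of $H$. List its edges in $\Gamma$ as $a_1b_1,\dots,a_rb_r$, by increasing left neighbourhood. If $r>0$ and $h=\lceil r/2\rceil$, then $\Gamma$ contains all edges between $\{a_h,\dots,a_r\}$ and $\{b_1,\dots,b_h\}$. Both sets have at least $r/2$ elements, so $r<2\gamma m_\Gamma$. The whole matching thus has at most $8\gamma K^2|Y|=\eta|Y|$ edges.

Finally, by König's theorem, $H[X]$ has a vertex cover of size $\nu(H[X])$. In a maximum matching of $G[X]$, the edges avoiding this cover span no edge of $H$, so there are at most $\eta|Y|$ of them. ∎

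The second lemma is the standard locality of approximate matching [NO08]. We include a proof of the form we need.

**Lemma 2.** *For all $\Delta$ and $K$, there is $R$ with the following property. If $H$ has maximum degree at most $\Delta$, one can assign to each spanning subgraph $H'$ a matching of $H'$ of size at least $(1-1/K)\nu(H')$, so that whether an edge belongs to it depends only on the part of $H'$ within distance $R$ of that edge in $H$.*

*Proof.* Colour the paths of $H$ of length less than $2K$ so that paths sharing a vertex have different colours. This takes $O_{\Delta,K}(1)$ colours. Start with the empty matching. For $\ell=1,3,\dots,2K-1$, and for each colour in turn, augment along all paths of that length and colour that are currently augmenting in $H'$.

Successive shortest augmenting paths have nondecreasing lengths, and those of equal length are vertex-disjoint [HK73]. An augmenting path of length $\ell$ remaining after phase $\ell$ would therefore avoid all paths used in that phase. It would then have been used when its colour came up, a contradiction.

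So no augmenting path of length less than $2K$ remains, which gives the bound on the size. The procedure has a bounded number of rounds, each of bounded range. ∎

### Proof of Proposition 3

Rename the objects so that $\sigma$ is the identity. Put
$$D=d(\sigma,\tau),\qquad\Lambda=L_P(\tau)+L_{P'}(\sigma).$$
Note that $\delta_\pi$ is superadditive over disjoint sets, and that its value on the set of all objects is $d(\sigma,\pi)$.

*Step 1: a bound from pairs.* A maximal family of disjoint pairs inverted by $\tau$ has at least $D/2$ members. Any $\pi$ orders each of these pairs against either $\tau$ or $\sigma$. The number ordered against $\tau$ is at most $d(\tau,\pi)$. The number ordered against $\sigma$ is at most $d(\sigma,\pi)$, and it has the same mean under $P$ and $P'$ as soon as $k\ge2$. Hence
$$D\le2\Lambda.\tag{5}$$

*Step 2: removing stars and decreasing subsequences.* Let $I$ be a longest increasing subsequence of $\tau$ and let $V$ be its complement, so that $|V|=D$. For $U\subseteq V$, let $\mathcal N(U)$ be the set of objects of $I$ that form an inversion of $\tau$ with some object of $U$. Choose $V_0\subseteq V$ maximal subject to $|\mathcal N(V_0)|\le K|V_0|$.

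By maximality, every $U\subseteq V\setminus V_0$ satisfies $|\mathcal N(U)\setminus\mathcal N(V_0)|\ge K|U|$. Hall's theorem then gives disjoint *stars* of inversions, one centred at each object of $V\setminus V_0$, each with $K$ leaves in $I\setminus\mathcal N(V_0)$. Every inversion of $\tau$ avoiding the centres lies inside $Z=V_0\cup\mathcal N(V_0)$, and $|Z|\le(K+1)D$.

Remove disjoint decreasing subsequences of $\tau$ of length $K$ from $Z$ for as long as possible. By superadditivity, there are at most $D/(K-1)\le2D/K$ of them. The remainder $Y$ has no decreasing subsequence of length $K$, so it can be partitioned into fewer than $K$ increasing ones. Let $\mathcal S$ be the family of the stars and the removed subsequences. Its members are disjoint from each other and from $Y$.

Fix $\pi$, and let $C$ be a longest common subsequence of $\tau$ and $\pi$. We can make $\pi$ increasing by deleting the complement of $C$, the centres in $C$, the objects of $C$ in removed subsequences, and $\delta_\tau(C\cap Y)$ further objects.

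A star $S$ with centre in $C$ has $\delta_\pi(S)\ge1$ unless all its leaves lie outside $C$. The latter happens for at most $d(\tau,\pi)/K$ stars. A removed subsequence $S$ has $|C\cap S|\le\delta_\pi(S)+1$. Therefore
$$d(\sigma,\pi)\le\Big(1+\frac1K\Big)d(\tau,\pi)+\frac{2D}K+\sum_{S\in\mathcal S}\delta_\pi(S)+\delta_\tau(C\cap Y).\tag{6}$$

*Step 3: the remainder.* Take $H\subseteq G_\tau(Y)$ from Lemma 1 with $\eta=K^{-2}$. It does not depend on $\pi$. Put $H_\pi=H\cap G_\pi(Y)$, and let $f(\pi)$ be the size of the matching that Lemma 2 assigns to $H_\pi$.

Every edge of $H$ between objects of $C$ belongs to $H_\pi$. Moreover $\eta|Y|\le2D/K$ and $\nu(H_\pi)\le\delta_\tau(Y)\le D$. By (4) and the two lemmas,
$$\delta_\tau(C\cap Y)\le\nu(H_\pi)+\frac{2D}K\le f(\pi)+\frac{3D}K,\qquad f(\pi)\le\delta_\pi(Y).\tag{7}$$

*Step 4: changing the profile.* Set
$$\Phi(\pi)=f(\pi)+\sum_{S\in\mathcal S}\delta_\pi(S).$$
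Superadditivity and (7) give $\Phi(\pi)\le d(\sigma,\pi)$.

Each member of $\mathcal S$ has at most $K+1$ objects. By Lemma 2, $f$ is a sum of edge indicators, each determined by the ranks of a fixed set of $O_K(1)$ objects. So for some $k\ge2$ depending only on $K$, the relation $P\equiv_kP'$ implies
$$\mathbb E_P\Phi=\mathbb E_{P'}\Phi\le L_{P'}(\sigma).$$
Taking expectations under $P$ in (6) and (7), and using (5), we obtain
$$L_P(\sigma)\le\Big(1+\frac1K\Big)L_P(\tau)+L_{P'}(\sigma)+\frac{5D}K\le\Big(1+\frac{11}K\Big)\Lambda.\qquad∎$$

### Proof of Theorem 2

*Upper bounds.* Let $(\sigma,P')$ be chosen by the optimistic rule, and let $\tau$ be a median of $P$. Then $L_{P'}(\sigma)\le L_P(\tau)=L_P^*$. For $k=2$, inequality (5) gives
$$L_P(\sigma)\le L_P^*+d(\sigma,\tau)\le5L_P^*.$$
For $k$ as in Proposition 3, we get $L_P(\sigma)\le(2+22/K)L_P^*$, and $K$ is arbitrary.

*Lower bounds.* Apply Proposition 1 with a small parameter $\eta$, and take $2M=2q^2$ blocks of the resulting length $n_0$. A block is *sharp* if its internal order is drawn from $P^\sharp$, and *blurred* if it is drawn from $P^\flat$. These draws are independent. Define $P_T$ as the equal mixture of two cases:

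- the blocks appear in the order $AB$, and exactly the $B_j$ with $j\notin T$ are blurred;
- the blocks appear in the order $BA$, and exactly the $B_j$ with $j\in T$ are blurred.

Blurring a block does not change marginals of order $k$. All the profiles $P_T$, and their analogues with $A$ and $B$ exchanged, therefore have the same such marginals.

The ranking $B_{T^c}AB_T$ contains both $AB_T$ and $B_{T^c}A$ as subsequences. These lists consist of the sharp blocks in the two cases, and their average length is $3Mn_0/2$. Hence
$$L^*_{P_T}\le2Mn_0-(1-\eta)\tfrac32Mn_0\le(\tfrac12+2\eta)Mn_0.\tag{8}$$

Now take any $\sigma$ and a longest common subsequence of $\sigma$ and $\pi\sim P_T$. Delete its objects in blurred blocks. In each sharp block, delete the objects outside a longest common subsequence of $\pi$ and the block's original order. By Proposition 1, this removes at most $\eta n_0$ objects per block in expectation. What remains is a subsequence of $AB_T$ in the first case and of $B_{T^c}A$ in the second. Thus
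$$L_{P_T}(\sigma)\ge(2-2\eta)Mn_0-\tfrac12\big[\operatorname{lcs}(\sigma,AB_T)+\operatorname{lcs}(\sigma,B_{T^c}A)\big].\tag{9}$$

A deterministic rule of order $k$ returns the same $\sigma$ on all these profiles. By Proposition 2, (8) and (9), its ratio is at least
$$\frac{1-3/q-2\eta}{1/2+2\eta}.$$

For randomized rules, average (9) over $T=\varnothing$ and $T=\{1,\dots,M\}$. Since $d(AB,BA)=Mn_0$, we have $\operatorname{lcs}(\sigma,AB)+\operatorname{lcs}(\sigma,BA)\le3Mn_0$. Also $\operatorname{lcs}(\sigma,A)\le Mn_0$. The average loss of every $\sigma$ is therefore at least $(3/4-2\eta)Mn_0$, and the ratio is at least
$$\frac{3/4-2\eta}{1/2+2\eta}.$$

Take $\eta$ small and $q$ large in terms of $\varepsilon$. The construction uses $2q^2n_0\le\exp(O_\varepsilon(k^2\log(k+1)))$ objects, and monotonicity in $n$ completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* Let $d_k(\sigma,\pi)$ be $n$ minus the number of cycles of $\sigma^{-1}\pi$ of length at most $k$. A cycle of length $\ell$ contributes $\ell-1$ to the Cayley distance. It contributes the same to $d_k$ if $\ell\le k$, and it contributes $\ell\le(1+1/k)(\ell-1)$ otherwise. The quantity $\mathbb E_Pd_k(\sigma,\pi)$ is determined by the marginals of order $k$, and minimizing it gives ratio at most $1+1/k$.

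*Lower bound.* Let $m$ be the least integer $\ge k$ congruent to $n$ modulo $k+1$, so that $m\le\min(n,2k)$. Choose $m$ points uniformly and permute them uniformly. Arrange the remaining points uniformly into cycles of length $k+1$. The resulting permutation $\pi$ has a conjugation-invariant law.

We claim that $\pi$ extends each partial injection $\varphi$ with $s\le k$ arcs with probability $1/(n)_s$, where $(n)_s=n(n-1)\cdots(n-s+1)$. The arcs of $\varphi$ form cycles and paths. We use induction on $s$, and then on the number of paths.

If there is no path, all $s$ points must be among the $m$ chosen ones. The probability is then
$$\frac{(m)_s}{(n)_s}\cdot\frac{(m-s)!}{m!}=\frac1{(n)_s}.$$
Otherwise, remove the last arc $i\to j$ of a path. The resulting partial injection has probability $1/(n)_{s-1}$, and it has $n-s+1$ extensions by an arc $i\to j'$. If $j'$ is the first point of a path of $\varphi$, the extension has fewer paths than $\varphi$, so its probability is $1/(n)_s$. All other extensions are conjugate to $\varphi$ and have equal probabilities. Summing over the extensions proves the claim.

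Consequently, for every $\tau$, the law of $\tau\pi$ has the same marginals of order $k$ as the uniform law. On this profile, the Cayley loss of $\tau$ is
$$n-\mathcal H_m-\frac{n-m}{k+1}\le\frac{kn}{k+1},$$
because $\mathcal H_m\ge m/(k+1)$ for $m\le2k$.

A rule of order $k$ has the same output law for every $\tau$. If $\tau$ is uniform, so is $\tau\pi$, and the average loss of any output is $n-\mathcal H_n$. For some $\tau$, the rule therefore has expected loss at least $n-\mathcal H_n$, which gives the stated ratio. ∎
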